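# The causal generalization bound via a comparison of volumes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing's causal generalization bound concerns a confounder that acts on the target in a random direction. It says that observational and interventional loss are then close, uniformly over any function class of low correlation dimension. The known proof delegates its probabilistic part to a Johnson–Lindenstrauss type inequality. I give a short proof that quotes no concentration result and uses neither Gaussian variables nor exponential moments. A linear map squeezes the bad confounding directions into a small ball, and comparing volumes yields exactly the original exponent.

The printed statement omits a factor $2$ and gives the probability of failure in place of the probability of success. I prove the corrected statement under the original assumptions and show that no smaller factor is possible.

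## 1 Introduction

A function that predicts a target $Y$ well from *observed* values of $\mathbf X=(X_1,\dots,X_d)$ may predict badly once $\mathbf X$ is *set* by an intervention, since part of the dependence can stem from hidden common causes (Pearl, 2000). Janzing (2019, Theorem 3) showed that, in a model with a high-dimensional confounder, this discrepancy is controlled by a capacity of the function class, much like overfitting. Vankadara et al. (2022) later derived precise asymptotics for the interventional loss of Ridge regression in a linear Gaussian model. The present note concerns the proof of the general, non-linear bound. Statement numbers from Janzing's paper refer to its arXiv version.

**The known route.** Janzing first computes the difference of the two losses by integrating a conditional second moment against a signed measure. He then observes that this difference sees the random confounding vector only through its projection onto a small subspace. For the main step, which says that this projection is rarely long, he quotes Lemma 2.2 of Dasgupta and Gupta (2003). Its proof represents a random direction as a normalized Gaussian vector, applies Markov's inequality to the exponential of a quadratic form, evaluates the Gaussian integrals, and optimizes a parameter.

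There are other ways to such tail bounds. One can estimate Beta integrals (Frankl and Maehara, 1988). One can also dominate the exponential moments by Gaussian ones and then run Chernoff's argument for the $\chi^2$ distribution. The domination follows from Jensen's inequality in the radius of a Gaussian vector, or from sub-Gaussianity as in Hsu et al. (2012) and Garivier and Pilliat (2025).

**The route taken here.** We keep Janzing's subspace and replace the other two steps. The difference of the losses comes from the formula for the variance of a sum. For the main step we simply *contract the subspace*. This costs little volume, because the subspace has few dimensions. Yet it shortens every vector with a long projection, and a slightly smaller ball in high dimension has far less volume. Hence such vectors are rare.

The closest antecedent I know is the estimate of a spherical cap by enclosing its cone in a smaller ball (Ball, 1997; Tkocz, 2012). The volume step can also be read as Markov's inequality for the classical identity $\mathbf E\|Du\|^{-\ell}=1/|\det D|$, with $u$ a uniform unit vector in $\mathbb R^\ell$, which normalizes the angular Gaussian distribution (Tyler, 1987). That identity is not needed below. I have not seen the contraction argument in print, although an argument this short may be folklore.

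Section 2 sets up the model, Section 3 states the bound and explains the corrections, and Section 4 compares the proofs. The appendix contains the complete argument.

## 2 Intervening as resampling the confounder

The causal structure consists of the chain $\mathbf Z\to\mathbf X\to Y'\to Y$ and the arrow $\mathbf Z\to Y$. The confounder $\mathbf Z$ is a random row vector in $\mathbb R^\ell$, and

$$Y=Y'+\mathbf Z\mathbf c,\qquad \mathbf c\in\mathbb R^\ell. \tag{1}$$

The joint distribution of $(\mathbf Z,\mathbf X,Y')$ does not depend on $\mathbf c$. It is arbitrary, except that $Y'$ is independent of $\mathbf Z$ given $\mathbf X$, as the graph demands. Hence

$$g(\mathbf X):=\mathbf E[Y'\mid\mathbf X]=\mathbf E[Y'\mid\mathbf X,\mathbf Z]. \tag{2}$$

To make the losses finite, $\mathbf Z$, $Y'$ and all predictions $f(\mathbf X)$ are taken to be square integrable. They need not be centred. Expectations and covariances are taken with $\mathbf c$ fixed. For a scalar variable $W$, we write $\|W\|_{\mathcal H}$ for its standard deviation and $\Sigma_{W\mathbf Z}$ for the row vector with entries $\operatorname{cov}(W,Z_j)$.

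The *interventional loss* $\mathbf E_{do(\mathbf X)}[(Y-f(\mathbf X))^2]$ is the mean squared error under $p(\mathbf x)\,p(y\mid do(\mathbf x))$, where

$$p(y\mid do(\mathbf x))=\int p(y\mid\mathbf x,\mathbf z)\,p(\mathbf z)\,d\mathbf z .$$

In words, $Y'$ is generated from $\mathbf X$ as usual, while the confounder in (1) is drawn afresh. The interventional distribution is therefore the law of

$$(\mathbf X,\;Y'+\mathbf Z^*\mathbf c), \tag{3}$$

where $\mathbf Z^*$ is a copy of $\mathbf Z$ independent of $(\mathbf X,Y')$. This description also applies when there are no densities. The quantity to be bounded is

$$\Delta(f):=\mathbf E_{do(\mathbf X)}[(Y-f(\mathbf X))^2]-\mathbf E[(Y-f(\mathbf X))^2].$$

The appendix derives from (3) the following corrected form of Janzing's Lemma 1.

**Lemma 1 (gap between the losses).** $\;\Delta(f)=2\operatorname{cov}\big((f-g)(\mathbf X),\,\mathbf Z\mathbf c\big)$.

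## 3 The bound and its correct constant

Capacity is measured as in Janzing (2019).

**Definition 1 (correlation dimension).** For a class $\mathcal F$ of functions $\mathbb R^d\to\mathbb R$, put
$$d_{\rm corr}:=\dim\operatorname{span}\{\Sigma_{f(\mathbf X)\mathbf Z}: f\in\mathcal F\}.$$

**Theorem 1 (causal generalization bound).** *In the model of Section 2, let $\Sigma_{\mathbf Z\mathbf Z}=\mathbf I$ and draw $\mathbf c$ uniformly from the sphere of radius $\sqrt V>0$ in $\mathbb R^\ell$. Suppose that $\|(f-g)(\mathbf X)\|_{\mathcal H}\le b$ for all $f\in\mathcal F$, and put $n:=d_{\rm corr}+1$. Then for every $\beta>1$, with probability at least $1-e^{n(1-\beta+\ln\beta)/2}$,*

$$|\Delta(f)|\le 2b\,\sqrt{V\beta\,\frac{d_{\rm corr}+1}{\ell}}\qquad\text{for all } f\in\mathcal F. \tag{4}$$

Apart from being stated two-sidedly, this differs from the printed Theorem 3 in two places.

First, the printed probability is $e^{n(1-\beta+\ln\beta)/2}$, with $n$ unspecified. The original proof shows that this is meant as a bound on the probability of *failure*, with $n=d_{\rm corr}+1$.

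Second, the printed bound has $b$ in place of $2b$. The factor is lost in the proof of Janzing's Lemma 1, where a square is expanded without doubling the mixed terms. It cannot be dispensed with:

**Lemma 2 (the factor $2$ is optimal).** *If the factor $2$ in (4) is replaced by any $C<2$, there are a model and a $\beta>1$ for which the resulting upper bound on $\sup_{f\in\mathcal F}\Delta(f)$ fails for every $\mathbf c$.*

*Proof.* Let $\mathbf X=\mathbf Z$ be centred with covariance $\mathbf I$, let $Y'=0$, and let $\mathcal F=\{\mathbf x\mapsto\mathbf x\mathbf a:\|\mathbf a\|\le b\}$ with $b>0$. The assumptions hold with $d_{\rm corr}=\ell$. The interventional loss is $\|\mathbf c\|^2+\|\mathbf a\|^2$ and the observational loss is $\|\mathbf c-\mathbf a\|^2$. Thus $\sup_f\Delta(f)=2b\sqrt V$ for every $\mathbf c$. Now choose $\ell$ and $\beta>1$ with $C\sqrt{\beta(\ell+1)/\ell}<2$. ∎

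For $C=1$ one can take $\ell=\beta=2$, so the printed statement is false under either reading of its probability. By Theorem 1, the printed inequality is correct for the halved loss $\tfrac12(Y-f(\mathbf X))^2$.

## 4 What has become simpler?

The original proof is short only as long as the tail bound is quoted. The proof below includes the tail bound and obtains it from three facts: Pythagoras' theorem, the inequality $1+t\le e^t$, and the scaling of volume by the determinant. It needs no auxiliary Gaussian vector, no evaluation of an integral and no optimization. It also needs no case distinctions: the subspace may have fewer than $n$ dimensions, and $\beta n$ may exceed $\ell$.

The proof also explains the form of the failure probability,

$$e^{n(1-\beta+\ln\beta)/2}=\beta^{n/2}\cdot e^{n(1-\beta)/2}.$$

The first factor compensates for the volume lost by contracting $n$ directions by $1/\sqrt\beta$. The second is the relative volume of the ball into which the bad directions then fit.

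## 5 Appendix

### 5.1 Proof of Theorem 1

Let $S\subseteq\mathbb R^\ell$ be spanned by $\Sigma_{g(\mathbf X)\mathbf Z}^T$ and all $\Sigma_{f(\mathbf X)\mathbf Z}^T$ with $f\in\mathcal F$, so that $\dim S\le n$. Let $P$ be the orthogonal projection onto $S$, which does not depend on $\mathbf c$. Since $\mathbf c-P\mathbf c\perp S$, Lemma 1 (proved in Section 5.2), the Cauchy–Schwarz inequality and $\Sigma_{\mathbf Z\mathbf Z}=\mathbf I$ give

$$|\Delta(f)|=2\,\big|\operatorname{cov}\big((f-g)(\mathbf X),\,\mathbf ZP\mathbf c\big)\big|\le 2b\,\|P\mathbf c\|\qquad\text{for all }f\in\mathcal F.$$

So (4) can fail only if $\|P\mathbf c\|^2>(\beta n/\ell)\|\mathbf c\|^2$. This condition involves only the direction of $\mathbf c$, which is distributed like the direction of a uniform point in the unit ball $B\subset\mathbb R^\ell$. Its probability is therefore $\operatorname{vol}K/\operatorname{vol}B$, where

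$$K:=\{v\in B:\ \|Pv\|^2>(\beta n/\ell)\|v\|^2\}.$$

Let $D$ be the linear map that multiplies vectors in $S$ by $1/\sqrt\beta$ and fixes those in $S^\perp$. For $v\in K$,

$$\|Dv\|^2=\|v\|^2-\Big(1-\frac1\beta\Big)\|Pv\|^2\le\Big(1+\frac{n(1-\beta)}{\ell}\Big)\|v\|^2\le e^{n(1-\beta)/\ell}.$$

Thus $DK$ lies in the ball of radius $e^{n(1-\beta)/(2\ell)}$. Since $\det D=\beta^{-(\dim S)/2}\ge\beta^{-n/2}$,

$$\beta^{-n/2}\operatorname{vol}K\le\operatorname{vol}(DK)\le e^{n(1-\beta)/2}\operatorname{vol}B .$$

Hence $\operatorname{vol}K/\operatorname{vol}B\le e^{n(1-\beta+\ln\beta)/2}$. ∎

### 5.2 Proof of Lemma 1

Put $R:=Y'-f(\mathbf X)$. By (3) and (1), the interventional and observational residuals are $R+\mathbf Z^*\mathbf c$ and $R+\mathbf Z\mathbf c$. They have the same mean, and $\mathbf Z^*$ is a copy of $\mathbf Z$ independent of $R$, so

$$\Delta(f)=\operatorname{var}(R+\mathbf Z^*\mathbf c)-\operatorname{var}(R+\mathbf Z\mathbf c)=-2\operatorname{cov}(R,\mathbf Z\mathbf c).$$

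The covariance is unchanged if $R$ is replaced by $\mathbf E[R\mid\mathbf X,\mathbf Z]$, which equals $(g-f)(\mathbf X)$ by (2). ∎

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1–58, 1997.
- S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 60–65, 2003.
- P. Frankl and H. Maehara. The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *Journal of Combinatorial Theory, Series B* 44, 355–362, 1988.
- A. Garivier and E. Pilliat. On sparsity and sub-Gaussianity in the Johnson–Lindenstrauss lemma. *Transactions on Machine Learning Research*, 2025. arXiv:2409.06275.
- D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, 2012. arXiv:1110.2842.
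- D. Janzing. Causal regularization. arXiv:1906.12179, 2019. Conference version in *Advances in Neural Information Processing Systems* 32.
- J. Pearl. *Causality*. Cambridge University Press, 2000.
- T. Tkocz. An upper bound for spherical caps. *American Mathematical Monthly* 119, 606–607, 2012.
- D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74, 579–589, 1987.
- L. C. Vankadara, L. Rendsburg, U. von Luxburg and D. Ghoshdastidar. Interpolation and regularization for causal learning. arXiv:2202.09054, 2022.
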